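# Conservative Online Convex Optimization with Several Defaults

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative online learner keeps its cumulative loss within a factor $1+\alpha$ of that of a default strategy at every round. We ask whether it can do so for several defaults at once and still learn. We show that, up to one round of allowance, every set of defaults in every dimension is exactly as hard as two defaults with the same circumradius. This holds for every anytime guarantee that is concave in time, and a one-dimensional stopping problem decides which guarantees are achievable. We then study the tightest achievable constraint. With one default it forbids learning, but with two or more it permits $O(\sqrt T)$ regret. Smaller values of $\alpha$ require an initial reserve, and for finitely many defaults and small $\alpha$ the minimal reserve forces linear regret. Finally, we determine how fast this obstruction disappears as the reserve grows, with the sharp constant.

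**Keywords:** online learning · conservativeness · optimal stopping

## 1 Introduction

Bernasconi de Luca, Vittori, Trovò and Restelli [2] introduced Conservative Online Convex Optimization (COCO) to protect the user of an online learner during its early rounds. The learner's cumulative loss may never exceed $1+\alpha$ times that of a default parameter. They obtain sublinear regret for every $\alpha>0$, and observe that at the smallest feasible level, $\alpha=0$, the learner can never leave the default.

Often there is more than one default. A new classifier may replace several models, each with its own users, and a fund may answer to several benchmarks. The method of [2] projects onto a ball around the default, so it relies on the default being a safe place to retreat to. With several defaults, moving towards one may violate the constraint of another. It is then unclear which guarantees are feasible, how they depend on the number and arrangement of the defaults, and whether the tightest guarantee still prevents learning.

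Let $\rho$ be the radius of the smallest ball containing the defaults, $G$ a bound on the gradients, and $\mu$ a lower bound on the average loss of each default. Our contributions are:

- a characterization of the achievable anytime guarantees. For every concave nondecreasing curve $b$, a stopping problem for the simple random walk determines, to within $b(1)-b(0)$, the least constant $C$ such that the learner can always stay within $b(t)+C$ of the best default. The defaults enter only through $\rho$ (Theorems 1 and 2);
- a proof that the impossibility result of [2] is special to a single default. The smallest feasible level is $\alpha=G\rho/\mu$, and $O(\sqrt T)$ regret is achievable at exactly this level whenever $\rho>0$ (Theorem 3);
- an analysis of lower levels, which need an initial reserve of about $B_0=G^2\rho^2/(4\alpha\mu)$. For finitely many defaults and small $\alpha$, the minimal reserve forces regret $\alpha\mu T$ (Theorem 4). A reserve of $(1+\varepsilon)B_0$ restores learning at an additive price of about $\frac{8}{\pi^2}B_0\ln\frac1\varepsilon$. We prove a matching lower bound when $G\rho/(2\alpha\mu)$ is an integer at least 2 (Theorem 5).

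## 2 Background

The anytime constraint comes from conservative bandits [21] and was brought to convex losses in [2]. A related line of work obtains very small regret to one distinguished strategy together with sublinear regret to all others [6,8,12,17], recently also with bandit feedback [15] and in unknown environments [11]. All these works protect a single baseline.

Trade-offs involving several comparators have been studied for experts. Vovk [18] characterizes the guarantees that are affine in the best loss and hold for every number of experts. Koolen [13] studies the achievable regret vectors at a fixed horizon. More generally, achievable regret bounds correspond to martingale inequalities [9], which here would range over all $d$-dimensional martingales. At a fixed horizon the dimension matters: the minimax regret is asymptotic to $G\rho\sqrt{2T/\pi}$ on a segment [3], but equals $G\rho\sqrt T$ on a ball [1].

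The closest work is that of Harvey, Liaw, Perkins and Randhawa [10]. They find the optimal anytime bound of the form $c\sqrt t$ for two experts, with a lower bound obtained by stopping a random walk. Their constant comes from an inequality of Davis [7], which Wang [20] extended to conditionally symmetric martingales in Hilbert space. We treat every concave curve and every set of comparators in every dimension.

We borrow three tools: the constraint-set reduction of [5], a discrete version of Walsh's motion on rays [19], and the lifting of potentials that are convex in the squared norm [14,16]. Our main step is to show that every achievable concave curve has a potential of this kind, at a cost of one round of allowance. We build it by summing a time difference twice in space, which resembles the continuous-time construction for Rost's embedding in [4].

## 3 Problem Formulation

Let $\Theta\subset\mathbb R^d$ be compact and convex with Euclidean diameter $D$, and let $S\subseteq\Theta$ be a compact set of defaults. At each round $t=1,2,\dots$ the learner selects $\theta_t\in\Theta$. It then observes a convex differentiable loss $f_t:\Theta\to[\epsilon_l,\epsilon_u]$ whose gradients have norm at most $G$. Define
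$$L_t:=\sum_{i\le t}f_i(\theta_i),\qquad \tilde L_t:=\min_{s\in S}\sum_{i\le t}f_i(s),\qquad R_t:=L_t-\min_{u\in\Theta}\sum_{i\le t}f_i(u).$$
As in [2], we assume $\tilde L_t\ge\mu t$ for some $\mu>0$. We take $\mu$ to be known. For the lower bounds only, we also assume $[\mu-GD,\mu+GD]\subseteq[\epsilon_l,\epsilon_u]$.

**Definition 1.** *An algorithm is* $(\alpha,B)$-conservative *if $L_t\le(1+\alpha)\tilde L_t+B$ for all $t\ge0$ and all loss sequences. It* meets *a curve $b$ if $L_t\le\tilde L_t+b(t)$ for all $t\ge 0$ and all loss sequences.*

We call $B\ge0$ the *reserve* and $\gamma:=\alpha\mu$ the *allowance*. The setting of [2] has $|S|=1$ and $B=0$. An algorithm that meets $B+\gamma t$ is $(\alpha,B)$-conservative.

From now on $|S|\ge2$, the smallest ball containing $S$ has center $0$ and radius $\rho$, and $G=1$. The general statements follow by multiplying all lengths by $G$. The center of the smallest enclosing ball lies in the convex hull of its contact points. Hence there are $s_1,\dots,s_k\in S$ and probabilities $p_i$ with
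$$\|s_i\|=\rho,\qquad \sum_ip_is_i=0. \tag{1}$$
In particular $0\in\Theta$ and $\rho\le D$. Let $h(x):=\max_{s\in S}\langle s,x\rangle\le\rho\|x\|$.

In the *linear game*, the learner picks $w_t\in\mathbb R^d$ and the adversary replies with a vector $v_t$ of norm at most $1$. We write $X_t:=\sum_{i\le t}v_i$ and $W_t:=\sum_{i\le t}\langle w_i,v_i\rangle$.

**Lemma 1.** *(a) Every strategy for the linear game gives an algorithm with $L_t-\sum_{i\le t}f_i(u)\le\langle u,X_t\rangle-W_t$ for all $u\in\Theta$ and all $t$.*

*(b) For every sequence $(v_t)$, the losses*
$$f_t(\theta)=\mu-\langle v_t,\theta\rangle+h(X_t)-h(X_{t-1}) \tag{2}$$
*are admissible. With $w_t=\theta_t$ they give $\tilde L_t=\mu t$ and $L_t-\tilde L_t=h(X_t)-W_t$.*

*Proof.* (a) We follow [5]. Play $\theta_t=\Pi_\Theta(w_t)$ and let $g=\nabla f_t(\theta_t)$. If $\langle g,w_t-\theta_t\rangle\ge0$, set $v_t=-g$. Otherwise, let $e$ be the unit vector along $w_t-\theta_t$ and set $v_t=-g+\langle g,e\rangle e$. In the second case,
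$$\langle v_t,u-w_t\rangle=\langle g,\theta_t-u\rangle+\langle g,e\rangle\langle e,u-\theta_t\rangle,$$
and both factors of the last term are nonpositive. In either case $\|v_t\|\le1$ and $f_t(\theta_t)-f_t(u)\le\langle g,\theta_t-u\rangle\le\langle v_t,u-w_t\rangle$. Summing gives the claim.

(b) The difference $h(X_t)-h(X_{t-1})$ lies between the minimum and the maximum of $\langle v_t,\cdot\rangle$ on $S$, so $|f_t-\mu|\le D$. The two identities follow by telescoping. ∎

On the losses (2), being $(\alpha,B)$-conservative is the same as meeting $B+\gamma t$. All our lower bounds use only these losses. We prove them for deterministic algorithms. Since the losses are affine, replacing a randomized algorithm by its mean extends the bounds to expected regret.

Let $(\xi_t)$ be the simple random walk started at $0$, and define
$$\nu(b):=\sup_\tau\ \mathbb E\big[\rho|\xi_\tau|-b(\tau)\big],$$
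where $\tau$ ranges over bounded stopping times. By backward induction, it suffices to use rules that depend only on $(t,|\xi_t|)$.

**Theorem 1.** *For every set $S$, if an algorithm meets $b+C$ on the losses (2), then $C\ge\nu(b)$.*

*Proof.* Consider the following *ray walk*. If $X_{t-1}=0$, let $v_t=s_i/\rho$ with probability $p_i$. Otherwise, let $v_t=\pm X_{t-1}/\|X_{t-1}\|$ with a fair sign. By (1) every step has conditional mean zero, so $W_t$ is a martingale. The process $\|X_t\|$ has the law of $|\xi_t|$. Also $h(X_t)=\rho\|X_t\|$, because $X_t$ always lies on the ray through some $s_i$. The guarantee therefore reads $\rho\|X_t\|-b(t)\le C+W_t$. Taking expectations at a bounded stopping time concludes the proof. ∎

This adversary uses the extra dimensions only at the origin. We show next that, for concave curves, no adversary does appreciably better.

## 4 The Radial Stopping Algorithm

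Fix a concave nondecreasing curve $b$ with $\nu(b)<\infty$. Its increments $\beta_t:=b(t)-b(t-1)$ are nonnegative and nonincreasing. Extend $b$ to $t=-1,-2$ by setting $\beta_0=\beta_{-1}=\beta_1$.

### 4.1 The Stopping Potential

Let $\Lambda_t$ be the set of integers with the parity of $t$. Its *center* is $0$ or $\pm1$, according to that parity. Define
$$AF(x):=\tfrac12\big[F(x-1)+F(x+1)\big],\qquad \Delta F(x):=F(x+2)-2F(x)+F(x-2),$$
so that $\Delta F=4(A^2F-F)$. Call a function on $\Lambda_t$ *peaked* if it is even and nonincreasing in $|n|$. The operator $A$ preserves this property, since $AF(n)-AF(n+2)=\frac12[F(n-1)-F(n+3)]\ge0$ for $n\ge0$.

For $t\ge-2$ and $n\in\Lambda_t$, let
$$V_t(n):=\sup_\tau\mathbb E\big[\rho|n+\xi_\tau|-b(t+\tau)\big],\qquad U_t(n):=V_t(n)-\rho|n|+b(t).$$
In particular, $V_0(0)=\nu(b)$.

**Lemma 2.** *Each $V_t$ is finite. Let $K_t:=V_{t-2}-V_t$ and $E_t:=V_t-AV_{t+1}$. For $t\ge0$, the function $K_t$ is even and nondecreasing in $|n|$, and*
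$$0\le K_t\le2\beta_1,\qquad E_{t-2}\ge E_t\ge0,\qquad \Delta V_t\le4K_t.$$

*Proof.* Let $U^j_t$ be the version of $U_t$ restricted to $\tau\le j$, so that $U^0_t=0$ and $U^j_t\uparrow U_t$. On the integers, $A|\cdot|-|\cdot|$ is the indicator $\mathbf 1_0$ of the origin. Backward induction therefore gives
$$U^{j+1}_t=\big(AU^j_{t+1}+\rho\mathbf 1_0-\beta_{t+1}\big)^+. \tag{3}$$
By induction on $j$, every $U^j_t$ is peaked.

We claim that $U^j_t-U^j_{t-2}$ is nonnegative and peaked for $t\ge0$. By (3), $U^{j+1}_t-U^{j+1}_{t-2}=(x+y)^+-x^+$, where
$$x=AU^j_{t-1}+\rho\mathbf 1_0-\beta_{t-1},\qquad y=A(U^j_{t+1}-U^j_{t-1})+\beta_{t-1}-\beta_{t+1}.$$
Here $x$ is peaked. By the induction hypothesis and the concavity of $b$, the function $y$ is peaked and nonnegative. Thus $(x+y)^+-x^+=\min\{y,(x+y)^+\}$ is nonnegative and peaked, which proves the claim.

The limit $U$ also satisfies (3), so $U_t(n)\ge\frac12U_{t+1}(n\pm1)-\beta_{t+1}$. Since $U_0(0)<\infty$, each $U_t$ with $t\ge 0$ is finite at the center, and hence everywhere. Equation (3) then covers $t=-1,-2$. Now
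$$K_t=\beta_{t-1}+\beta_t-(U_t-U_{t-2}),\qquad E_t=\big(\beta_{t+1}-\rho\mathbf 1_0-AU_{t+1}\big)^+.$$
The claim gives the monotonicity of $K_t$, the bound $K_t\le2\beta_1$, and $E_{t-2}\ge E_t\ge0$. We have $K_t\ge0$ because $b$ is nondecreasing. Finally, $V_{t-2}\ge AV_{t-1}\ge A^2V_t$ gives $\Delta V_t\le4K_t$. ∎

The function $V_t$ has no curvature inside the stopping region, whereas the lifting to $\mathbb R^d$ calls for curvature that grows with $|n|$. We therefore replace its curvature by the monotone upper bound $4K_t$. Let $H_t$ be the unique even function on $\Lambda_t$ with
$$\Delta H_t=4K_t,\qquad H_t(0)=V_t(0)\ \ (t\text{ even}),\qquad H_t(1)=V_{t-1}(0)\ \ (t\text{ odd}).$$

**Definition 2.** *Let $\hat H_t$ be the piecewise linear interpolation of $H_t$. The* stopping potential *is*
$$\Phi_t(x):=\frac12\int_{x-1}^{x+1}\hat H_t(y)\,dy.$$

**Lemma 3.** *For all $t\ge0$ and $x\in\mathbb R$:*

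1. *$\Phi_t(x)\ge\rho|x|-b(t)$;*
2. *$A\Phi_{t+1}(x)\le\Phi_t(x)$;*
3. *$q\mapsto\Phi_t(\sqrt q)$ is convex and nondecreasing on $[0,\infty)$;*
4. *$\Phi_0(0)\le\nu(b)+\beta_1$.*

*Proof.* An even function $F$ on $\Lambda_t$ with $\Delta F\ge0$ is smallest at the center. We use this fact twice.

(1) Lemma 2 gives $\Delta(H_t-V_t)\ge0$. At the center, $H_t-V_t$ equals $0$ for even $t$ and $E_{t-1}(0)\ge0$ for odd $t$. Hence $H_t\ge V_t\ge\rho|\cdot|-b(t)$. Interpolation and symmetric averaging preserve a convex lower bound.

(2) We have
$$\Delta(H_t-AH_{t+1})=4(K_t-AK_{t+1})=4(E_{t-2}-E_t)\ge0.$$
The function $H_t-AH_{t+1}$ vanishes at the center. For even $t$ this is because $AH_{t+1}(0)=H_{t+1}(1)=V_t(0)$. For odd $t$ we have $H_{t+1}(2)=H_{t+1}(0)+2K_{t+1}(0)$, so
$$AH_{t+1}(1)=V_{t+1}(0)+K_{t+1}(0)=V_{t-1}(0).$$
Thus $AH_{t+1}\le H_t$ on $\Lambda_t$. Interpolation and averaging are monotone and commute with $A$.

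(3) The function $\Phi_t$ is even and continuously differentiable. For $n\in\Lambda_t$ and $|x-n|<1$, we have $\Phi_t''(x)=\frac14\Delta H_t(n)=K_t(n)$. By Lemma 2, $\Phi'_t$ is nonnegative and convex on $[0,\infty)$, and it vanishes at $0$. Hence $\Phi'_t(r)/(2r)$ is nonnegative and nondecreasing. This is the derivative of $\Phi_t(\sqrt q)$ at $q=r^2$.

(4) Direct integration gives $\Phi_0(0)=H_0(0)+\frac14[H_0(2)-H_0(0)]=\nu(b)+\frac12K_0(0)$. ∎

### 4.2 Description of the Algorithm

For an even function $\phi$ and $x\in\mathbb R^d$, define $w[\phi](0):=0$ and otherwise
$$w[\phi](x):=\frac{\phi(\|x\|+1)-\phi(\|x\|-1)}2\,\frac x{\|x\|}.$$

**Algorithm 1** Radial Stopping (RS)

**Require:** curve $b$, smallest ball containing $S$

1. Set $X_0\leftarrow0$
2. **for** $t=1,2,\dots$ **do**
3. &emsp;Set $w_t\leftarrow w[\Phi_t](X_{t-1})$ and play $\theta_t=\Pi_\Theta(w_t)$
4. &emsp;Compute $v_t$ from $\nabla f_t(\theta_t)$ as in Lemma 1(a)
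5. &emsp;Set $X_t\leftarrow X_{t-1}+v_t$
6. **end for**

RS never evaluates the loss of a default. Given the scalar functions $\Phi_t$, which do not depend on the data, a round costs one projection and $O(d)$ operations.

### 4.3 Analysis of the Algorithm

The next lemma is the lifting argument of [14,16].

**Lemma 4.** *Let $\phi$ be even, let $r=\|x\|$, and suppose that $\phi(\sqrt q)$ is convex and nondecreasing for $q\in[0,(r+1)^2]$. Then for all $\|v\|\le1$,*
$$\phi(\|x+v\|)\le A\phi(r)+\langle w[\phi](x),v\rangle.$$

*Proof.* Write $\langle x,v\rangle=ra$ with $|a|\le1$. Then $\|x+v\|^2\le\frac{1+a}2(r+1)^2+\frac{1-a}2(r-1)^2$. Apply monotonicity and then convexity. ∎

**Theorem 2.** *Let $b$ be concave and nondecreasing with $\nu(b)<\infty$. For every $d$ and every $S$ of radius $\rho$, RS meets the curve $b+\nu(b)+\beta_1$. Consequently, the infimum $C^*$ of the constants $C$ for which $b+C$ can be met satisfies*
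$$\nu(b)\le C^*\le\nu(b)+b(1)-b(0).$$

*Proof.* Lemma 4 and parts (2) and (3) of Lemma 3 give $\Phi_t(\|X_t\|)\le\Phi_{t-1}(\|X_{t-1}\|)+\langle w_t,v_t\rangle$. Summing and using parts (1) and (4),
$$W_t\ge\Phi_t(\|X_t\|)-\Phi_0(0)\ge\rho\|X_t\|-b(t)-\nu(b)-\beta_1.$$
Lemma 1(a) gives the guarantee, and Theorem 1 gives the lower bound on $C^*$. ∎

A minimum of concave curves is concave. Taking $b(t)=\min\{B+\gamma t,\ c_0+c_1\sqrt t\}$, Theorems 1 and 2 therefore decide, up to $\beta_1$, when conservativeness is compatible with a given regret bound against the best default.

Concavity cannot be dropped, as the fixed-horizon values in Section 2 show. A term of order $\beta_1$ is also necessary. For $b(t)=\rho t/3$, the formula in the next proof gives $\nu(b)=2\rho/3$. If $S$ is a circle, however, two orthogonal steps with fair signs force $C^*\ge\sqrt2\rho-2\rho/3>\nu(b)+\beta_1/5$.

Let $B^*(\alpha)$ be the infimum of the reserves that are feasible at level $\alpha$, and define
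$$m:=\frac\rho{2\gamma},\qquad B_0:=\frac{\rho^2}{4\gamma}=\gamma m^2.$$

**Corollary 1.** *For every $S$,*
$$B_0-\frac\gamma4\ \le\ \max_{n\in\mathbb N_0}(\rho n-\gamma n^2)\ \le\ B^*(\alpha)\ \le\ B_0.$$
*In particular, $B^*(\alpha)=B_0$ when $m$ is an integer.*

*Proof.* For bounded $\tau$ we have $\mathbb E\tau=\mathbb E\xi_\tau^2$. Hence $\nu(\gamma t)\le\max_n(\rho n-\gamma n^2)$, and truncated hitting times show that equality holds. The lower bounds follow from Theorem 1 and $\rho n-\gamma n^2=B_0-\gamma(n-m)^2$. The upper bound is the classical one for gradient descent [22]: playing $w_t=2\gamma X_{t-1}$ gives $W_t+\gamma t\ge\gamma\|X_t\|^2\ge\rho\|X_t\|-B_0$. ∎

Treating every parameter as a default extends the optimal anytime constant of [10] from a segment to all convex domains. The proof is in Appendix A.

**Corollary 2.** *Let $\kappa\approx1.307$ be Davis's constant, and let $\Theta$ have circumradius $\rho>0$. Some algorithm has $R_t\le\kappa\rho(\sqrt t+1)$ for all $t$. No algorithm has $R_t\le\kappa'\rho\sqrt t+C$ for all $t$ with $0\le\kappa'<\kappa$ and $C<\infty$.*

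## 5 Learning at the Critical Level

Call a pair $(\alpha,B^*(\alpha))$ with $0<\gamma\le\rho$ *critical*. Averaging strategies shows that $B^*$ is convex. It is positive for $\gamma<\rho$ by Corollary 1, and zero at $\gamma=\rho$, where it suffices to play $0$. It is therefore strictly decreasing in this range, so neither coordinate of a critical pair can be lowered. At such pairs even one round of allowance matters, and we need finer arguments than Theorem 2.

Write $Y_t:=B+\gamma t+W_t$, so that the constraint in the linear game is $Y_t\ge h(X_t)$. For $z>0$ let
$$P_z(r):=\frac{\gamma r^2}z+B_0z\ \ge\ \rho r.$$
The next lemma says that once $Y_t$ exceeds some $P_z$ with $z>1$, the learner can safely shrink its step size. Its proof is in Appendix A.

**Lemma 5.** *Suppose that $Y_\tau\ge P_{1+\zeta}(\|X_\tau\|)$ at some round $\tau$, with $\zeta\in(0,1]$. Let $J:=\lceil(2m^2+1)\ln(1/\zeta)\rceil$. The learner can continue so that, for all $T\ge\tau$, the constraint holds and*
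$$R_T\le B-B_0+\gamma\min\{T,\tau+J\}+\frac{D^2}\gamma+\frac32D\sqrt T.$$

### 5.1 Small Reserves Permit Learning

**Theorem 3.** *If $\rho/2<\gamma\le\rho$, then $B^*(\alpha)=\rho-\gamma$, and some $(\alpha,B^*(\alpha))$-conservative algorithm has $R_T\le\frac32D\sqrt T+O(1)$. In particular, without a reserve the smallest feasible level is $\alpha=\rho/\mu$, and at that level one can guarantee*
$$R_T\le\frac32D\sqrt T+\frac{2D^2}\rho .$$

*Proof.* Corollary 1 with $n=1$ gives $B^*(\alpha)\ge\rho-\gamma$. Take $B=\rho-\gamma\le B_0$ and play $w_1=0$, so that $Y_1=\rho$. For $z=2\gamma/\rho\in(1,2]$ we have
$$P_z(\|X_1\|)=\frac\rho2\big(\|X_1\|^2+1\big)\le Y_1.$$
Apply Lemma 5 with $\tau=1$ and $\zeta=z-1$. When $\gamma=\rho$ we have $J=0$ and $\gamma\le D^2/\rho$, which gives the stated bound. ∎

The bound diverges as the defaults merge, in agreement with the impossibility result of [2].

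### 5.2 Large Minimal Reserves Prevent Learning

**Theorem 4.** *Let $S$ be finite, with pairwise distances at least $\delta$, and let $\gamma<\delta/6$. Then $(\alpha,B^*(\alpha))$-conservative algorithms exist. For each of them there is a loss sequence on which $R_T\ge\gamma T$ for every $T$.*

*Proof.* Let $Q(x)$ be the infimum of the values $Y_0$ from which the learner can maintain $Y_t\ge h(X_t)$ forever in the linear game started at $X_0=x$. By Lemma 1, $Q(0)=B^*(\alpha)$. Since $h$ is Lipschitz and subadditive, $Q$ is Lipschitz and $h\le Q\le Q(0)+h$. Splitting off the first round gives
$$Q(x)=\max\Big\{h(x),\ \min_w\max_{\|v\|\le1}\big[Q(x+v)-\langle w,v\rangle\big]-\gamma\Big\}. \tag{4}$$
The minimum is attained by coercivity. Playing a minimizer in each round shows that the reserve $Q(0)$ is feasible.

*Claim: if $Q(y)=h(y)=\langle s,y\rangle$ with $s\in S$, then $\langle s-s',y\rangle>\|s-s'\|$ for every other $s'\in S$.*

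Suppose not, and let $e=(s-s')/\|s-s'\|$, so that $\langle e,y\rangle\le1$. Starting from $y$, take fair steps $\pm e$ until the displacement is $e$ or $-3e$. The expected duration is $3$, and the second outcome has probability $1/4$. At that outcome, $\langle s',\cdot\rangle$ exceeds $\langle s,\cdot\rangle$ by at least $2\delta$. Optional stopping, after truncation, gives $Q(y)\ge h(y)+\delta/2-3\gamma>h(y)$. This contradiction proves the claim.

A conservative algorithm always has $Y_t\ge Q(X_t)$. We show that the adversary can maintain
$$Y_t=Q(X_t)>h(X_t). \tag{5}$$
This holds at $t=0$ because $\gamma<\rho$. Suppose it holds with $X_t=x$. The algorithm's next move $w$ must then be a minimizer in (4), and each corresponding maximizer $v$ preserves the equality in (5).

Assume that every maximizer has $Q(x+v)=h(x+v)$. If two maximizers $v,v'$ had different best defaults $s,s'$, the claim would give $\langle s-s',v-v'\rangle>2\|s-s'\|$, which is impossible. So all maximizers share one best default $s$, and each satisfies
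$$\langle s,x+v\rangle-\langle w,v\rangle-\gamma=Q(x)\ge\langle s,x\rangle .$$
Thus $\langle s-w,v\rangle\ge\gamma$ for every maximizer. By compactness, moving $w$ slightly towards $s$ strictly lowers the inner maximum in (4), which contradicts the minimality of $w$. Hence some maximizer preserves (5).

Along the resulting sequence, $R_T\ge h(X_T)-W_T=\gamma T+Q(0)+h(X_T)-Q(X_T)\ge\gamma T$. ∎

### 5.3 The Price of a Nearly Minimal Reserve

For $m\ge2$, define
$$\lambda:=-\ln\cos\frac\pi{2m},\qquad T_\varepsilon:=\frac{\ln(1/\varepsilon)}\lambda .$$
We have $\gamma/\lambda\le\frac8{\pi^2}B_0$, and the ratio of the two sides tends to $1$ as $m\to\infty$.

**Theorem 5.** *Let $S$ be arbitrary, $m\ge2$, $\varepsilon\in(0,\frac12]$ and $B=(1+\varepsilon)B_0$.*

*(a) Some $(\alpha,B)$-conservative algorithm satisfies, for all $T$,*
$$R_T\le\gamma\min\{T,T_\varepsilon\}+3B_0\ln\ln\frac2\varepsilon+\frac{3D^2}\gamma+\frac32D\sqrt T .$$

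*(b) If $m$ is an integer, then for every $(\alpha,B)$-conservative algorithm and every $T$ there is a loss sequence with*
$$R_T\ge\gamma\min\{T,T_\varepsilon\}-2B_0 .$$
*With $B=B_0$ instead, there is one with $R_T\ge\gamma T$.*

*Proof.* (a) The learner runs gradient descent together with a small bet that $X_t$ stays near the origin. Either $X_t$ escapes or the bet grows exponentially, and both events allow us to apply Lemma 5. Set
$$\ell=\ln\frac2\varepsilon,\qquad\zeta=\frac1\ell,\qquad a=m\sqrt{1+\zeta},\qquad k=\frac\pi{2a},\qquad t_1=\Big\lceil\frac{\ell}{-\ln\cos k}\Big\rceil,$$
and for $t\le t_1$ let
$$c_t=\frac4\pi\zeta B_0(\cos k)^{t_1-t},\qquad\phi_t(r)=P_1(r)+c_t\cos(kr).$$
Let $\tau$ be the first round at which $\|X_t\|\ge a$ or $t=t_1$. For $t\le\tau$, play $w_t=w[\phi_t](X_{t-1})$.

The derivative of $\phi_t(\sqrt q)$ is $\gamma-\frac12c_tk^2\,\frac{\sin y}{y}$ with $y=k\sqrt q$. It is nondecreasing for $\sqrt q\le2a$. It is also nonnegative, because $\frac12c_tk^2\le\frac{\pi\zeta}{2(1+\zeta)}\gamma\le\gamma$. Since $a+1\le2a$, Lemma 4 applies at every round up to $\tau$. Moreover, $A\phi_t=\phi_{t-1}+\gamma$ and $c_0\le\varepsilon B_0$. Hence $Y_t\ge\phi_t(\|X_t\|)$ for all $t\le\tau$.

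For $t<\tau$ the cosine is positive, so $Y_t\ge P_1(\|X_t\|)$. This gives the constraint and, by Lemma 1(a), $R_t\le B-B_0+\gamma t+D^2/(4\gamma)$.

At round $\tau$, let $r=\|X_\tau\|\le2a$. The convex function $q\mapsto\cos(k\sqrt q)$ on $[0,4a^2]$ lies above its tangent at $q=a^2$, so $\cos(kr)\ge\frac\pi4(1-r^2/a^2)$. Therefore
$$\phi_\tau(r)-P_1(r)\ge(\cos k)^{t_1-\tau}\zeta B_0\Big(1-\frac{r^2}{a^2}\Big)\ge\zeta B_0\Big(1-\frac{r^2}{a^2}\Big)=P_{1+\zeta}(r)-P_1(r).$$
The second inequality holds because $\tau=t_1$ or $r\ge a$. Lemma 5 now applies.

It remains to bound $t_1+J$. On $(0,\pi/4]$ we have $x\tan x\le2x^2\le-4\ln\cos x$, so $x^{-4}(-\ln\cos x)$ is nonincreasing. It follows that $\lambda/(-\ln\cos k)\le(1+\zeta)^2\le1+3\zeta$, and so $t_1\le1+T_\varepsilon+4/\lambda$. Using $\gamma/\lambda\le B_0$ and $\gamma\le B_0/4$,
$$B-B_0+\gamma\min\{T,t_1+J\}\le\gamma\min\{T,T_\varepsilon\}+3B_0\ln\ell+5B_0 .$$
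Since $B_0\le D^2/(4\gamma)$, part (a) follows.

(b) We allow $\varepsilon=0$. Run the ray walk of Theorem 1, and let $\sigma$ be the first round with $\|X_t\|=m$. The process $M_t:=Y_t-P_1(\|X_t\|)$ is a martingale with $M_0=\varepsilon B_0$. Since $P_1(m)=\rho m$, conservativeness gives $M_\sigma\ge0$. Stopping at $t\wedge\sigma$ yields
$$\mathbb E[M_t;\ \sigma>t]\le\varepsilon B_0 .$$
The process $e^{\lambda t}\cos(\pi\|X_t\|/(2m))$ is also a martingale, and it vanishes at $\sigma$. Hence $\mathbb P(\sigma>t)\ge e^{-\lambda t}$. Some path therefore has $\sigma>t$ and $M_t\le\varepsilon e^{\lambda t}B_0$. On that path,
$$L_t-\tilde L_t=B+\gamma t-M_t-\gamma(m-\|X_t\|)^2\ge\gamma t-\varepsilon e^{\lambda t}B_0 .$$
Take $t=\min\{T,\lfloor T_\varepsilon\rfloor\}$, or $t=T$ if $\varepsilon=0$, and set $v_i=0$ after round $t$. ∎

Fix an integer $m\ge2$. By Theorem 5, the least additive term that can accompany $\frac32D\sqrt T$ is
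$$(1+o(1))\,\frac{\gamma\ln(1/\varepsilon)}{-\ln\cos(\pi/2m)}\qquad(\varepsilon\to0),$$
whatever the dimension and the arrangement of the defaults. Lemma 5 alone gives the logarithmic order, and the cosine term supplies the sharp constant.

## 6 Conclusions

For anytime guarantees that are concave in time, the difficulty of a set of defaults is determined by its circumradius, up to one round of allowance. Without a reserve, the tightest feasible constraint prevents learning only when there is a single default. For finitely many defaults and small $\alpha$, the minimal reserve prevents it again.

Two questions remain open. We have not decided whether learning is possible at the critical pairs outside Theorems 3, 4 and 5(b), where the answer may depend on the shape of $S$. Our arguments also use the Euclidean norm, both in (1) and in Lemma 4, and we do not know what replaces the circumradius for other norms.

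## A Deferred Proofs

**Proof of Lemma 5.** Let $z_0=1+\zeta$ and
$$z_j=\min\Big\{z_{j-1}+\frac{1-1/z_{j-1}}{m^2},\ \ 2+\frac{2\gamma\sqrt j}D\Big\}.$$
This sequence is nondecreasing. At round $t=\tau+j$, play $w_t=2\gamma X_{t-1}/z_j$. Then
$$\frac{\gamma\|X_t\|^2}{z_j}\le\frac{\gamma\|X_{t-1}\|^2}{z_{j-1}}+\langle w_t,v_t\rangle+\frac\gamma{z_j},$$
and summing gives
$$Y_t\ge\frac{\gamma\|X_t\|^2}{z_j}+B_0z_0+\gamma\sum_{i=1}^j\Big(1-\frac1{z_i}\Big). \tag{6}$$
Since $B_0(z_i-z_{i-1})\le\gamma(1-1/z_i)$, we obtain $Y_t\ge P_{z_j}(\|X_t\|)\ge\rho\|X_t\|$. This implies the constraint.

For $T=\tau+j$, Lemma 1(a) and (6) give
$$R_T\le D\|X_T\|-W_T\le B-B_0+\gamma\tau+\gamma\sum_{i=1}^j\frac1{z_i}+\frac{D^2z_j}{4\gamma}.$$
The last term is at most $D^2/(2\gamma)+\frac12D\sqrt T$.

As long as $z_i<2$, we have $z_i-1\ge(z_{i-1}-1)(1+\frac1{2m^2})$. Since $\ln(1+1/x)\ge1/(x+1)$, it follows that $z_J\ge2$. Now let
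$$\omega(i)=\min\Big\{\frac i{2m^2},\ \frac{2\gamma\sqrt i}D\Big\}.$$
This function is concave with increments at most $1/(2m^2)$, so induction gives $z_{J+i}\ge2+\omega(i)$.

We split the sum $\gamma\sum 1/z_i$ into three parts. The first $J$ terms are at most $\gamma$ each. The first entry of $\omega(i)$ is strictly smaller than the second only if $i<4m^2$, and these indices contribute at most $2\gamma m^2=2B_0\le D^2/(2\gamma)$. The remaining indices contribute at most $\sum_{i\le T}D/(2\sqrt i)\le D\sqrt T$. Adding the terms gives the bound. ∎

**Proof of Corollary 2.** Let $\mathcal B$ be a standard Brownian motion. Davis [7] shows that the least constant $\kappa$ with $\mathbb E|\mathcal B_\tau|\le\kappa\,\mathbb E\sqrt\tau$ for all finite stopping times is $\kappa\approx1.307$. By truncation, bounded stopping times give the same constant. Let $T_n$ be the successive times at which $\mathcal B$ moves by $\eta$. Then $\xi_n=\mathcal B_{T_n}/\eta$ is a simple random walk. The durations $T_n-T_{n-1}$ are i.i.d., independent of the walk, with mean $\eta^2$ and variance $O(\eta^4)$.

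Take $\eta=1$. For a bounded stopping time $N$ of the walk, Jensen's inequality gives $\mathbb E|\xi_N|\le\kappa\,\mathbb E\sqrt{T_N}\le\kappa\,\mathbb E\sqrt N$. Hence $\nu(\kappa\rho\sqrt t)\le0$, and Theorem 2 with $S=\Theta$ gives the upper bound.

Conversely, suppose that $\kappa'\rho\sqrt t+C$ can be met with $S=\Theta$. By Theorem 1 and Fatou's lemma,
$$\mathbb E|\xi_N|\le\kappa'\,\mathbb E\sqrt N+C/\rho$$
for every integrable stopping time $N$, in any filtration for which $\xi$ is a simple random walk. Given a bounded Brownian stopping time $\tau$, take $N=\min\{n:T_n\ge\tau\}$. Then $|\mathcal B_\tau|\le\eta|\xi_N|+2\eta$ and $\mathbb E(T_N-\tau)\le\eta^2$. Wald's identities give $\mathbb E(T_N-\eta^2N)^2=O(\eta^2)$, so $\eta^2N\to\tau$ in $L^1$. Letting $\eta\to0$ yields $\mathbb E|\mathcal B_\tau|\le\kappa'\,\mathbb E\sqrt\tau$, and hence $\kappa'\ge\kappa$. ∎
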